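\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\LL}{\mathbb{L}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Critical Delays and a Bordered Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of Jarlebring's parameterization of the
\emph{critical delays} of a linear delay-differential equation with
finitely many constant delays, that is, the delays for which there is an
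eigenvalue on the imaginary axis. The parameterization rests on a matrix
equation for a unimodular number $z$ and a rank-one matrix $vv^*$. In an
orthonormal basis that begins with $v$, only the first row and column of
this equation remain, and they are visibly the characteristic equation.
Necessity and sufficiency are read off together, for free and for
commensurate delays, with no assumption on the real coefficient matrices.

The original proof is already short, so the simplification lies in the
structure of the argument more than in its length. We also compare the
residuals of the two equations, and replace the square-root error bounds
that accompany the parameterization by a linear bound with a shorter proof.
\end{abstract}

\section{Introduction}

A controller that acts on outdated measurements, or a process in which
material needs time to travel, is naturally modelled by a
\emph{delay-differential equation} (DDE). We study the linear equation
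\begin{equation}\label{eq:dde}
  \dot x(t)=A_0x(t)+\sum_{k=1}^m A_kx(t-h_k),
\end{equation}
where $A_0,\dots,A_m\in\RR^{n\times n}$ and $h_1,\dots,h_m\ge0$. The
function $e^{st}v$ with $v^*v=1$ solves \eqref{eq:dde} precisely when
the \emph{characteristic equation}
\begin{equation}\label{eq:char}
  \MM(s)v=0,\qquad \MM(s):=-sI+A_0+\sum_{k=1}^mA_ke^{-h_ks},
\end{equation}
holds, and $s$ is then called an \emph{eigenvalue}. When the delays
vary, stability can be gained or lost only where an eigenvalue meets the
imaginary axis. The delays at which there is such an eigenvalue are
called \emph{critical}.

Jarlebring \cite{J} parameterized the critical delays through the
solutions of a quadratic matrix equation. Our purpose is to simplify the
proof of that result. The argument is given in Section~\ref{sec:main}.
Three choices of one matrix then yield the three theorems of \cite{J}:
the equivalence theorem (Corollary~\ref{cor:equiv}), the parameterization
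for free delays (Section~\ref{sec:free}), and the parameterization for
commensurate delays (Section~\ref{sec:comm}). Results of \cite{J} are
numbered as in the arXiv version.

The earlier work closest to ours comes from two directions. The first
consists of \emph{matrix pencil methods}. Chen, Gu and Nett \cite{CGN}
treated commensurate delays with a pencil built from Kronecker products.
Jarlebring \cite{J} derived a closely related pencil, as well as the
method for free delays, from an equivalence theorem for a Lyapunov-type
operator, and extended this approach to neutral equations in \cite{Jn}.
Jarlebring and Hochstenbach \cite{JH} later unified several pencil
methods by means of two-parameter eigenvalue problems. Their Theorems~3
and~4 give one implication, from the characteristic equation to the
polynomial eigenvalue problem. Structured algorithms for the resulting
problems are developed in \cite{FMMS,LCL}. The simplest earlier proof of
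both implications that we know is the one in \cite{J}, and we compare
with it in Remark~\ref{rem:compare}.

The second direction is the linear algebra of the
Kalman--Yakubovich--Popov lemma. Rantzer \cite{R} used the fact that
vectors $f$ and $g\neq0$ satisfy $fg^*+gf^*=0$ exactly when
$f=i\omega g$ for a real $\omega$. He obtained it from a factorization
lemma for pairs of matrices; see also \cite[Appendix~B]{CV} for lemmas
of this kind. Theorem~\ref{thm:main} below is a form of this fact, so
its statement is not new. The change of basis in its proof is classical
too, being the first step of Schur's triangularization. What we add is
the observation that, after this step, the theorems of \cite{J} can be
checked by inspection. None of the cited results is used in our proofs.

\section{Results}

We explain the idea in Section~\ref{sec:mot}, prove it in
Section~\ref{sec:main}, and insert the delays in
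Sections~\ref{sec:free} and~\ref{sec:comm}. Section~\ref{sec:comp} is
not needed for the parameterization. Throughout, $\partial D$ is the
unit circle, $\|\cdot\|$ is the Euclidean or spectral norm, and
$\|\cdot\|_F$ is the Frobenius norm.

\subsection{Motivation}\label{sec:mot}

If $s=i\omega$ and the exponentials in \eqref{eq:char} are regarded as
parameters, the characteristic equation becomes an ordinary eigenvalue
equation $Bv=i\omega v$. For $n=1$, the unknown $\omega\in\RR$ is
eliminated by writing $B+\bar B=0$. For general $n$, the elimination
proposed in \cite{J} is
\[
  Bvv^*+vv^*B^*=0.
\]
The question is whether anything other than $\omega$ is lost in this sum.

Suppose that $v$ is the first coordinate vector $e_1$. The first term
keeps the first column of $B$ and is zero elsewhere. The second term is
its adjoint, and occupies the first row. A row and a column overlap in a
single entry. The only thing that can cancel is therefore the imaginary
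part of that entry, which is $\omega$.

\subsection{Main results}\label{sec:main}

Every unit vector is the first vector of some orthonormal basis, so the
case just described is the general one.

\begin{thm}\label{thm:main}
Let $B\in\CC^{n\times n}$, $\lambda\in\CC$ and $v\in\CC^n$ with
$v^*v=1$. Then
\begin{equation}\label{eq:left}
  Bvv^*+vv^*B^*=0\quad\text{and}\quad \lambda=v^*Bv
\end{equation}
if and only if
\begin{equation}\label{eq:right}
  Bv=\lambda v\quad\text{and}\quad \re\lambda=0 .
\end{equation}
\end{thm}

\begin{proof}
Neither statement changes when $(B,v)$ is replaced by $(U^*BU,U^*v)$
with $U$ unitary, so we may take $v=e_1$. With $a\in\CC$ and
$b\in\CC^{n-1}$, we then have
\begin{equation}\label{eq:border}
  Bv=\begin{pmatrix}a\\ b\end{pmatrix},\qquad
  Bvv^*+vv^*B^*=\begin{pmatrix}2\re a& b^*\\ b&0\end{pmatrix}.
\end{equation}
Both \eqref{eq:left} and \eqref{eq:right} say that $a=\lambda$,
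$\re a=0$ and $b=0$.
\end{proof}

The choice $B=\MM(s)$, $\lambda=0$ is the equivalence theorem of
\cite{J}. We record it, although the parameterization will not need it.

\begin{cor}[{\cite[Theorem~2]{J}}]\label{cor:equiv}
Put $\LL(X,s):=\MM(s)X+X\MM(s)^*$. For every $s\in\CC$ and every unit
vector $v$, we have $\MM(s)v=0$ if and only if $\LL(vv^*,s)=0$ and
$v^*\MM(s)v=0$.
\end{cor}

\subsection{Free delays}\label{sec:free}

For angles $\varphi_1,\dots,\varphi_{m-1}\in[-\pi,\pi]$ and
$z\in\partial D$, set $\varphi_0=0$ and
\begin{equation}\label{eq:B}
  B:=A_mz+\sum_{k=0}^{m-1}A_ke^{-i\varphi_k}.
\end{equation}
Theorem~\ref{thm:main} for this matrix is the main result of \cite{J}.

\begin{thm}[{\cite[Theorem~3]{J}}]\label{thm:free}
Let $h_1,\dots,h_m\ge0$, $\omega\in\RR$ and $v^*v=1$. Then
$\MM(i\omega)v=0$ if and only if there are
$\varphi_1,\dots,\varphi_{m-1}\in[-\pi,\pi]$, $z\in\partial D$ and
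$p_1,\dots,p_m\in\ZZ$ such that
\begin{gather}
  h_k\omega=\varphi_k+2p_k\pi\quad(1\le k<m),\qquad
  h_m\omega=-\Arg z+2p_m\pi,\label{eq:phase}\\
  z^2A_mvv^*
  +z\sum_{k=0}^{m-1}\left(A_kvv^*e^{-i\varphi_k}
                          +vv^*A_k^Te^{i\varphi_k}\right)
  +vv^*A_m^T=0,\label{eq:quad}\\
  \omega=-iv^*Bv.\label{eq:omega}
\end{gather}
Moreover, whenever such angles, $z\in\partial D$ and a unit vector $v$
satisfy \eqref{eq:quad}, the right-hand side of \eqref{eq:omega} is real.
\end{thm}

\begin{proof}
Since the $A_k$ are real and $z\bar z=1$, the left-hand side of
\eqref{eq:quad} equals $z(Bvv^*+vv^*B^*)$. By Theorem~\ref{thm:main}
with $\lambda=i\omega$, equations \eqref{eq:quad} and \eqref{eq:omega}
hold for a complex number $\omega$ exactly when $\omega$ is real and
$(B-i\omega I)v=0$. For given delays and real $\omega$, parameters
satisfying \eqref{eq:phase} always exist, by reduction modulo $2\pi$,
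and any such parameters give $B-i\omega I=\MM(i\omega)$.
\end{proof}

For $\omega\ne0$, division of \eqref{eq:phase} by $\omega$ gives the
critical delays in the form stated in \cite{J},
\[
  h_k=\frac{\varphi_k+2p_k\pi}{\omega}\quad(1\le k<m),\qquad
  h_m=\frac{-\Arg z+2p_m\pi}{\omega},
\]
where one keeps the integers that make the delays nonnegative. These
quotients presuppose $\omega\neq0$. The remaining case needs no
parameterization: $\MM(0)=A_0+\dots+A_m$, so zero is an eigenvalue
either for all delays or for none.

\begin{rem}[Comparison of the proofs]\label{rem:compare}
The proof in \cite{J} introduces the operator $\LL$ and first
establishes Corollary~\ref{cor:equiv}, one implication at a time. The
backward implication comes from the identity
\[
  \MM(s)v=\LL(vv^*,s)v-vv^*\MM(s)^*v,
\]
whose last term is removed by conjugating the condition
$v^*\MM(s)v=0$. An expansion of $\LL$ shows that the term $-sI$ drops
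out on the imaginary axis, and the phases are then substituted.

We keep the substitution of the phases. The operator, its expansion, the
identity and the separate converse are replaced by the display
\eqref{eq:border}, at the price of choosing an orthonormal basis. The
display also shows that $\omega\in\RR$, listed in \cite{J} among the
conditions, is automatic. The two arguments are related, since the
identity above is the first column of \eqref{eq:border} for $B=\MM(s)$.
Each takes only a few lines, and we do not claim a substantial saving in
length.
\end{rem}

\subsection{Commensurate delays}\label{sec:comm}

When all delays are integer multiples of one number $h$, a single phase
suffices, and only the choice of $B$ changes.

\begin{thm}[{\cite[Theorem~7]{J}}]\label{thm:comm}
Let $h_k=n_kh$ with $n_1,\dots,n_m\in\NN$ and $h\ge0$, and put $n_0=0$.
Let $\omega\in\RR$ and $v^*v=1$. Then $\MM(i\omega)v=0$ if and only if
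there are $z\in\partial D$ and $p\in\ZZ$ with $h\omega=-\Arg z+2p\pi$ and
\begin{equation}\label{eq:comm}
  \sum_{k=0}^m\left(A_kvv^*z^{n_k}+vv^*A_k^Tz^{-n_k}\right)=0,\qquad
  i\omega=v^*\Big(\sum_{k=0}^mA_kz^{n_k}\Big)v .
\end{equation}
\end{thm}

\begin{proof}
The relation $h\omega=-\Arg z+2p\pi$ holds for some $p$ exactly when
$z=e^{-ih\omega}$. For this $z$ and $B=\sum_{k=0}^mA_kz^{n_k}$, we have
$\MM(i\omega)=B-i\omega I$, and \eqref{eq:comm} is \eqref{eq:left} with
$\lambda=i\omega$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Notes on computation}\label{sec:comp}

In practice \eqref{eq:quad} is vectorized and solved as a quadratic
eigenvalue problem of size $n^2$, so it holds only approximately. The
bordered matrix shows what this means for the DDE.

\begin{cor}\label{cor:res}
Take any angles $\varphi_k$, any $z\in\partial D$ and any unit vector
$v$. Let $R$ be the left-hand side of \eqref{eq:quad}, and put
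$\omega=\im(v^*Bv)$ with $B$ as in \eqref{eq:B}. If the delays satisfy
\eqref{eq:phase}, then
\[
  \tfrac12\|R\|_F\le\|\MM(i\omega)v\|\le\tfrac1{\sqrt2}\|R\|_F .
\]
\end{cor}

\begin{proof}
Both norms are unitarily invariant. In the notation of
\eqref{eq:border}, we have $\omega=\im a$, so
$\|\MM(i\omega)v\|^2=(\re a)^2+\|b\|^2$, while
$\|R\|_F^2=4(\re a)^2+2\|b\|^2$.
\end{proof}

The vector $v$ is recovered by replacing a computed eigenvector with a
nearby vector of the form $u\otimes\bar u$. The error of this step is at
most linear in the eigenvector error $y$ and the truncation error $q$.

\begin{lem}\label{lem:acc}
Let $v^*v=1$, $u\neq0$ and $v\otimes\bar v+y=u\otimes\bar u+q$. The
angle $\theta\in[0,\pi/2]$ between the lines spanned by $u$ and $v$
satisfies $\sin\theta\le\|y-q\|$.
\end{lem}

\begin{proof}
The entries of $E=vv^*-uu^*$ are those of $q-y$. If $P$ is the
orthogonal projector onto $u^\perp$, then $Pv=PEv$, and hence
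$\sin\theta=\|Pv\|\le\|E\|_F=\|y-q\|$.
\end{proof}

\begin{rem}
Lemmas~4 and~8 of \cite{J} give bounds of the form
$\sin\theta\le(C\|y\|+\|q\|)^{1/2}$, where $x=v\otimes\bar v$ is an
eigenvector for an eigenvalue $z\in\partial D$. For the quadratic
problem $(z^2M+zG+K)x=0$ the constant is $C=\|M+I\|+\|G\|+\|K\|$, and
$C\ge1$ because $(z^2(M+I)+zG+K)x=z^2x$. For the polynomial problem
$\sum_kB_kz^kx=0$ it is $C=1+\sum_k\|B_k\|\ge1$. Both bounds thus follow
from $\sin^2\theta\le\sin\theta\le\|y\|+\|q\|$. In particular, the loss
of half the digits that they suggest does not occur in this step.
\end{rem}

\section{Examples}

\begin{exmp}[A singular coefficient]
Example~5 of \cite{J} has $A_0=0$,
$A_1=\left(\begin{smallmatrix}2&\varepsilon\\3&1\end{smallmatrix}\right)$
and $A_2=\diag(1,0)$. For $v=e_2$ we get
$Bv=e^{-i\varphi_1}(\varepsilon,1)^T$, whatever $z$ is. In the basis
$(e_2,e_1)$, the entries of \eqref{eq:border} are $a=e^{-i\varphi_1}$
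and $b=\varepsilon e^{-i\varphi_1}$. So this $v$ solves \eqref{eq:quad}
exactly when $\varepsilon=0$ and $\varphi_1=\mp\pi/2$, and then
$\omega=\pm1$. We recover the critical lines $h_1=-\pi/2+2p\pi$,
$p\ge1$, on which $h_2$ is arbitrary.
\end{exmp}

\begin{exmp}[The form $vv^*$ is needed]
Let $m=1$, $A_0=\diag(2,-2)$ and $A_1=I$. The matrix
$B=\diag(z+2,z-2)$ has no imaginary eigenvalue for $z\in\partial D$, so
there is no critical delay. For $z=i$, however, the Hermitian matrix
$X=e_1e_2^*+e_2e_1^*$ satisfies $BX+XB^*=0$. A unimodular eigenvalue of
the vectorized problem can therefore be spurious. By
Theorem~\ref{thm:main}, it comes from a solution of \eqref{eq:quad}
exactly when $B$ has an imaginary eigenvalue, regardless of
multiplicities. This is the test used in \cite{CGN}.
\end{exmp}

\section{Conclusions}

In a basis adapted to the eigenvector, the matrix equation for the
critical delays consists of the characteristic equation, written once as
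a column and once as a row, with the frequency cancelled in the corner.
This proves the equivalence theorem and both parameterizations of
\cite{J}. It also shows that the residuals of the two equations agree up
to a factor between $\sqrt2$ and $2$.

\end{document}
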